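\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\vect}{vec}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\qW}{\breve{\mathbf{W}}}
\newcommand{\qM}{\breve{\mathbf{M}}}
\newcommand{\qY}{\breve{\mathbf{Y}}}

\begin{document}
\title{Quaternion Matrix Factorization without Pure Pixels:\\ Generic Intensities and Unknown Polarization Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Separable quaternion matrix factorization unmixes spectro-polarimetric data by assuming that each of the $r$ sources appears in a pure pixel. We show that polarization can replace pure pixels, even when the sources are partially polarized and the rule that their polarization follows is unknown. The activation matrix only needs full row rank. The source intensities are assumed generic, and uniqueness is meant among factorizations with generic intensities.

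For random bands, we give a necessary and sufficient condition for a source to be identifiable. For finitely many bands, a source is identified once its polarization satisfies an algebraic equation with $q$ unknown parameters in $r+q$ bands, provided that adding any other source breaks the equation there to first order. In general $r+q-1$ bands are not enough. If each source obeys one such equation of fixed degree $D$ in all bands, then $O(r^D)$ bands suffice for a polynomial-time algorithm that is not told the equations. A regularized version has error linear in small noise when the intensities lie in a fixed positive range and have bounded conditional densities. As an application, generic fully polarized sources behind an unknown, band-dependent depolarizing medium are identifiable from $11r-1$ bands if $r\ge10$, and from no number of bands if $2\le r\le9$.
\end{abstract}

\section{Introduction}

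A spectro-polarimetric camera records four Stokes parameters for each wavelength band and each pixel. The first is the intensity, and the other three describe the polarization. When $r$ sources mix linearly, the data from $m$ bands and $n$ pixels form a quaternion matrix
\begin{equation}\label{model}
\qM=\qW\mb H,
\end{equation}
where $\qW$ holds the Stokes spectra of the sources and $\mb H\in\R_+^{r\times n}$ holds their activations. One reason to measure polarization is the hope that it determines the factors when intensity alone does not.

Flamant, Miron and Brie \cite{FMB} introduced \eqref{model} as quaternion nonnegative matrix factorization (QNMF), and further algorithms appear in \cite{Pan}. For non-vanishing sources, QNMF can be unique only if every source is fully polarized in some band \cite[Proposition~4]{FMB}. Pan and Ng \cite{PN} obtained uniqueness among separable factorizations, in which every source is a column of $\qM$. Their quaternion successive projection algorithm (QSPA) finds these pure pixels. This leaves open what polarization can do when all pixels are mixed and no source is fully polarized.

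There are three common ways to do without pure pixels. Volume criteria ask that one factor be sufficiently scattered \cite{FHS,QCH}. Statistical methods ask for independent sources \cite{Comon}, for independence on part of the samples \cite{Castella}, or for several domains in which the sources are rescaled \cite{XPMH}. Algebraic methods ask that the sources lie in a \emph{known} family. Examples are tensor decomposition \cite{LRA}, which covers constant polarization, and the constant modulus algorithm \cite{VP}. The general results of this kind are the closest to ours. Domanov and De Lathauwer \cite{DL} prove generic uniqueness from a given parametrization of the sources. Johnston, Lovitz and Vijayaraghavan \cite{JLV} recover generic points of a variety from its given equations.

In this paper the family is unknown, and the polarizations need not be generic. The idea is as follows. Suppose that the polarization of a source obeys some law that does not involve its intensity. The polarization of a mixture depends on the ratios of the intensities being mixed. In a wrong factorization, the law therefore turns into a relation that ties intensities to polarizations. Generic intensities satisfy no such relation, and this singles out the true sources.

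\subsection{Contributions and outline of this paper}

Throughout, $r\ge2$ and $\mb H$ is any matrix of rank $r$.

1) For a random band whose intensities have conditional densities, we find all remixings that keep this property (Theorem~\ref{thm:dist}). A source is identifiable if and only if the distribution has a singular part along the addition of each other source to it. No independence or algebraic structure is assumed.

2) For almost all intensities, a law on one source with $q$ unknown parameters identifies that source from $r+q$ bands, if the law separates it from the other sources in those bands (Theorem~\ref{thm:finite}). Neither the law nor the bands need be known. The count is sharp (Proposition~\ref{prop:sharp}). Separating laws that couple $b$ sources need at most $(b+1)r+q-1$ bands. This yields the threshold of ten sources for an unknown depolarizing medium (Corollary~\ref{cor:ten}).

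3) We give one algorithm for all separating laws of a given degree that hold in every band, with coefficients in a given space of functions of the wavelength (Theorem~\ref{thm:exact}). It runs in polynomial time for fixed degree and finds the sources once there are enough bands. On exact data with generic intensities it never returns a mixture, whether or not a law exists. Under quantitative versions of these assumptions, it is stable under small adversarial noise and small violations of the laws (Theorem~\ref{thm:noise}).

These results have two limits. First, uniqueness holds among factorizations with generic intensities, as made precise in Definitions~\ref{def:diffuse} and~\ref{def:free}. Some restriction is unavoidable, by the necessary condition of \cite{FMB}. Second, sources with exactly equal intensity spectra are not generic. Nearly equal spectra are allowed, at a polynomial cost in stability.

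Several of our tools come from elsewhere. Kayal \cite{Kayal} recovers a hidden change of basis from the Lie algebra of a polynomial. Symmetry Lie algebras are computed from tangent spaces in \cite{CMP,BDGMM}. Polynomials are fitted to data and differentiated in \cite{VMS}, and \cite{Castella} sorts samples by the Christoffel function, which is closely related to the weights in Section~4.2. What we add is that generic intensities supply the required symmetry for every law, and that it can be found from finitely many bands with arbitrary polarizations.

Section 2 fixes notation and defines polarization laws. Section 3 treats identifiability, and Section 4 presents the algorithms. Section 5 gives applications, and Section 6 concludes.

\section{Preliminaries}

\subsection{Quaternions and Stokes parameters}

As in \cite{PN}, quaternion matrices carry a breve and $\mathcal S_0,\dots,\mathcal S_3$ extract their real components. We identify a quaternion with the vector $(S_0,S_1,S_2,S_3)^T$. The Stokes cone is
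$$\mathbb H_S=\{S_0\ge(S_1^2+S_2^2+S_3^2)^{1/2}\}.$$
A \emph{source matrix} is a matrix $\qW\in\mathbb H_S^{m\times r}$ with no zero entry. Its $i$-th row is identified with
$$
\mb W_i=\mb S_i\diag(\mb a_i)\in\R^{4\times r},\qquad
\mb S_i=\begin{pmatrix}1&\cdots&1\\ \mb p_{i1}&\cdots&\mb p_{ir}\end{pmatrix}.
$$
Here $a_{ik}>0$ is the \emph{intensity} of source $k$ in band $i$, the vector $\mb p_{ik}\in\R^3$ is its \emph{polarization}, and $\|\mb p_{ik}\|\le1$ is its degree of polarization. We write $\mb w_{ik}$ for the $k$-th column of $\mb W_i$ and $\breve{\mb w}_k$ for the $k$-th column of $\qW$.

The rank of a quaternion matrix means the dimension of the real span of its columns. If $\qM$ has rank $r$, every factorization \eqref{model} with $r$ sources has the form $(\qW\mb T,\mb T^{-1}\mb H)$ with $\mb T$ real and invertible. Let $\mb E_{lk}=\mb e_l\mb e_k^T$. Right multiplication by $\mb I+\tau\mb E_{lk}$ adds $\tau$ times source $l$ to source $k$.

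\subsection{Polarization laws}

Fix a countable field $\mathbb F\subset\R$ of known constants, for instance the field generated by the wavelengths.

\begin{defn}
A \emph{law} on a set $\mathcal I$ of bands is a family $f=(f_i)_{i\in\mathcal I}$ of real polynomials on $\R^{4\times r}$ such that $f_i(\mb S_i)=0$ and every $f_i$ is homogeneous of degree $\mu_k$ in column $k$, for $k=1,\dots,r$. The law \emph{involves} the sources with $\mu_k>0$. It has \emph{$q$ parameters} if its coefficients generate a field of transcendence degree at most $q$ over $\mathbb F$. For $l\ne k$, it \emph{separates $k$ from $l$ in band $i$} if
$$
\partial_{lk}f_i:=\frac{d}{d\tau}f_i\big(\mb S_i(\mb I+\tau\mb E_{lk})\big)\Big|_{\tau=0}\ne0 .
$$
\end{defn}

For example, a source with an unknown constant degree of polarization $\phi$ obeys the one-parameter law $S_1^2+S_2^2+S_3^2-\phi^2S_0^2=0$.

With $\mb A=\diag(\mb a_i)$ we have $\mb W_i(\mb I+\tau\mb X)=\mb S_i(\mb I+\tau\mb A\mb X\mb A^{-1})\mb A$. Homogeneity and Euler's identity then give
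\begin{equation}\label{deriv}
\frac{d}{d\tau}f_i\big(\mb W_i(\mb I+\tau\mb X)\big)\Big|_{\tau=0}
=\Big(\prod_ka_{ik}^{\mu_k}\Big)\Big(L_i(\mb X)+f_i(\mb S_i)\sum_k\mu_kX_{kk}\Big),
\end{equation}
where
$$
L_i(\mb X)=\sum_{l\ne k}X_{lk}\,\frac{a_{il}}{a_{ik}}\,\partial_{lk}f_i .
$$
The last term of \eqref{deriv} vanishes for a law. We keep it for the approximate laws of Section~4.2. All fields below are subfields of $\R$.

\begin{lemma}\label{lem:exchange}
Let the $mr$ intensities be algebraically independent over a field $\mathbb K$. Let $\mathbb K'\supset\mathbb K$ have transcendence degree at most $h$ over $\mathbb K$. Then, for all but at most $h$ bands $i$, the entries of $\mb a_i$ are algebraically independent over $\mathbb K'$.
\end{lemma}
\begin{proof}
We have $mr\le\trdeg(\mathbb K'(\mb a_1,\dots,\mb a_m)/\mathbb K)\le h+\sum_i\trdeg(\mathbb K'(\mb a_i)/\mathbb K')$, and each summand is at most $r$.
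\end{proof}

\begin{lemma}\label{lem:detect}
Let the intensities be algebraically independent over a field $\mathbb K$ that contains the coordinates of the polarizations and the coefficients of a law $f$. Let $X_{lk}=1$ for some $l\neq k$. Suppose that the off-diagonal entries of $\mb X$, in the columns that $f$ involves, generate an extension of $\mathbb K$ of transcendence degree at most $h$. Then $L_i(\mb X)=0$ in at most $h$ of the bands where $f$ separates $k$ from $l$.
\end{lemma}
\begin{proof}
In such a band, $L_i(\mb X)$ is a Laurent polynomial in $\mb a_i$ over this extension. Its monomials are distinct, and $a_{il}/a_{ik}$ has a nonzero coefficient. Now apply Lemma~\ref{lem:exchange}.
\end{proof}

\section{Definitions and Identifiability}

\subsection{A necessary and sufficient condition}

We first regard a band as a random matrix $\mb W\in\R^{4\times r}$ with an arbitrary distribution $\nu$.

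\begin{defn}\label{def:diffuse}
Let $\mb X\in\R^{r\times r}$. A Borel set $\mathcal Z\subset\R^{4\times r}$ is \emph{$\mb X$-thin} if $\{t\in\R:\mb Ve^{t\mb X}\in\mathcal Z\}$ is Lebesgue null for every $\mb V\in\R^{4\times r}$. We call $\mb W$ \emph{diffuse along $\mb X$} if $\nu$ vanishes on all $\mb X$-thin sets. We say that $\mb W$ has \emph{diffuse intensities} if it is diffuse along every $\mb E_{kk}$, and that source $k$ \emph{absorbs} source $l$ if $\mb W$ is diffuse along $\mb E_{lk}$.
\end{defn}

The intensities are diffuse whenever each of them has a conditional density, given the polarization of its source and all the other sources. This places no condition on the joint distribution of the polarizations.

\begin{theorem}\label{thm:dist}
Let $\mb W$ have diffuse intensities and let $\mb T$ be invertible. Then $\mb W\mb T$ has diffuse intensities if and only if, after a permutation of the columns of $\mb T$,
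\begin{equation}\label{pattern}
T_{lk}\ne0\quad\Longrightarrow\quad\text{source $k$ absorbs source $l$}.
\end{equation}
In particular, a multiple of $\mb e_k$ is a column of every such $\mb T$ if and only if source $k$ absorbs no other source.
\end{theorem}
\begin{proof}
Let $\mathfrak g$ be the set of matrices along which $\mb W$ is diffuse. The main point is that $\mathfrak g$ is a Lie algebra.

\emph{Step 1.} Let $K_{\mb X}\nu$ be the distribution of $\mb We^{t\mb X}$, where $t$ is standard Gaussian and independent of $\mb W$. We claim that $\nu\ll K_{\mb X}\nu$ for $\mb X\in\mathfrak g$. Suppose $K_{\mb X}\nu(\mathcal Z)=0$. Let $\mathcal Z_0$ be the set of $\mb V$ for which $\{t:\mb Ve^{t\mb X}\in\mathcal Z\}$ is null. This set is Borel, is invariant under every $e^{t\mb X}$, and has $\nu(\mathcal Z_0)=1$. The set $\mathcal Z\cap\mathcal Z_0$ is $\mb X$-thin, so $\nu(\mathcal Z)=0$. This proves the claim.

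Each $K_{\mb X}$ preserves the relation $\ll$. Hence, for $\mb X_1,\dots,\mb X_p\in\mathfrak g$ and an independent standard Gaussian vector $\mb t$,
\begin{equation}\label{ac}
\nu\ll\text{the distribution of }\mb W\Theta(\mb t),\qquad\Theta(\mb t)=e^{t_1\mb X_1}\cdots e^{t_p\mb X_p}.
\end{equation}

\emph{Step 2.} Let $\mathfrak h$ be the Lie algebra generated by $\mathfrak g$, and let $G$ be the corresponding connected Lie subgroup of $GL_r(\R)$. We use the maximal rank argument of control theory \cite{Krener}. Choose $p$, the $\mb X_j$ and a point at which $d\Theta$ has the largest possible rank. Near this point the rank is constant, so $\Theta$ maps a neighborhood onto a submanifold of $G$. For $\mb X\in\mathfrak g$, the vector field $g\mapsto g\mb X$ is tangent to this submanifold, since otherwise appending a factor $e^{t\mb X}$ would raise the rank. Brackets of tangent fields are tangent, so the rank equals $\dim G$. By analyticity, $\Theta:\R^p\to G$ is a submersion outside a null set. Thus $\Theta(\mb t)$ has a density with respect to Haar measure.

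Let $\mb X\in\mathfrak h$ and let $\mathcal Z$ be $\mb X$-thin. Fix $\mb V$ and put $\Omega=\{g\in G:\mb Vg\in\mathcal Z\}$. For every $g$, the set $\{t:ge^{t\mb X}\in\Omega\}$ is null. By Fubini's theorem, $\Omega e^{-t\mb X}$ is Haar null for some $t$, and so $\Omega$ is Haar null. Therefore $\mb W\Theta(\mb t)\in\mathcal Z$ has probability zero, and \eqref{ac} gives $\nu(\mathcal Z)=0$. Hence $\mathfrak g=\mathfrak h$.

\emph{Step 3.} The Lie algebra $\mathfrak g$ contains all diagonal matrices. The commutator with $\diag(2,4,\dots,2^r)$ has distinct nonzero eigenvalues $2^l-2^k$ on the matrices $\mb E_{lk}$, $l\ne k$. So $\mathfrak g$ is spanned by the matrices $\mb E_{lk}$ that it contains, and \eqref{pattern} says that $\mb T\in\mathfrak g$. Since $[\mb E_{jl},\mb E_{lk}]=\mb E_{jk}$ for $j\ne k$, the space $\mathfrak g$ is closed under products. It therefore contains the inverses of its invertible elements.

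Now $\mb W\mb T$ has diffuse intensities exactly when $\mb P_j=\mb T\mb E_{jj}\mb T^{-1}\in\mathfrak g$ for all $j$. This holds if $\mb T\in\mathfrak g$, and it is unaffected by column permutations. Conversely, suppose that all $\mb P_j$ lie in $\mathfrak g$. Choose a permutation $\pi$ with $(\mb T^{-1})_{j,\pi(j)}\ne0$ for all $j$. Column $\pi(j)$ of $\mb P_j$ is a nonzero multiple of column $j$ of $\mb T$. So $T_{lj}\ne0$ implies that $\pi(j)$ absorbs $l$, which is \eqref{pattern} after permuting. The last assertion follows, using $\mb T=\mb I+\tau\mb E_{lk}$ when $k$ absorbs some $l\neq k$.
\end{proof}

The ambiguity $\mb I+\tau\mb E_{lk}$ respects the constraints of QNMF when $\mb H$ is positive and $\tau>0$ is small.

\begin{example}
Let the intensities be positive and diffuse, and let $\mb p_k\ne\mb p_l$ almost surely for all $l\ne k$. Suppose that the degree of polarization $\|\mb p_k\|$ falls in some Lebesgue null set with positive probability. Adding $t$ times source $l$ makes $\|\mb p_k\|^2$ a non-constant rational function of $t$. So this event, restricted to positive intensities and $\mb p_k\neq\mb p_l$, is $\mb E_{lk}$-thin, and source $k$ is identifiable. An atom at any unknown degree of polarization is thus enough. In contrast, if $\mb W$ has a density on $\R^{4\times r}$, every source absorbs every other.
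\end{example}

\subsection{The number of bands}

For finitely many bands we use an algebraic form of genericity.

\begin{defn}\label{def:free}
A source matrix is \emph{free} if its $mr$ intensities are algebraically independent over the field generated by $\mathbb F$ and the coordinates of its polarizations.
\end{defn}

For any fixed polarizations this field is countable, so almost all intensities give a free matrix.

\begin{theorem}\label{thm:finite}
Fix the polarizations and a source $k$. Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] Some law with $q$ parameters involves only source $k$, and there are $r+q$ bands in each of which it separates $k$ from all other sources.
\item[(b)] For each $l\ne k$, some law with $q$ parameters that involves $b$ sources separates $k$ from $l$ in $(b+1)r+q-1$ bands.
\end{enumerate}
Then, for almost all intensities, $\qW$ is free and has rank $r$, and every free source matrix $\qW\mb T$ with $\mb T$ invertible has a multiple of $\breve{\mb w}_k$ as a column.
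\end{theorem}
\begin{proof}
Let $\mathbb K$ be the countable field generated by $\mathbb F$, the polarizations and the coefficients of the laws. Take intensities that are algebraically independent over $\mathbb K$. Then $\qW$ is free. Since $m\ge r$, the matrix $\mathcal S_0(\qW)$ already has rank $r$.

Let $\qW'=\qW\mb T$ be free. Put $\mb U=\mb T^{-1}$, $\mb t_j=\mb T\mb e_j$ and $\mb P_j=\mb T\mb E_{jj}\mb U$. Consider one of the laws, involving a set $\mathcal B$ of $b$ sources. Let $\sigma$ be the number of nonzero entries of $\mb U(:,\mathcal B)$. Form $\bar{\mb U}$ by dividing each of these $b$ columns by one of its nonzero entries and setting the other columns to zero. By homogeneity, the polynomial
$$\mb z\mapsto f_i\big(\mb S_i'\diag(\mb z)\bar{\mb U}\big)$$
is a nonzero constant times $f_i(\mb S_i'\diag(\mb z)\mb U)$, so it vanishes at $\mb z=\mb a_i'$.

Adjoin the coefficients of $f$ and the entries of $\bar{\mb U}$ to the field generated by $\mathbb F$ and the polarizations of $\qW'$. This extension has transcendence degree at most $q+\sigma-b$. By Lemma~\ref{lem:exchange} for $\qW'$, the polynomial above is identically zero in all but at most $q+\sigma-b$ bands of the law. In those bands, the choice $\mb z=\mb a_i'+\tau a'_{ij}\mb e_j$ gives $f_i(\mb W_i(\mb I+\tau\mb P_j))=0$ for all $\tau$. By \eqref{deriv},
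\begin{equation}\label{good}
L_i(\mb P_1)=\dots=L_i(\mb P_r)=0\quad\text{in all but at most $q+\sigma-b$ bands of the law.}
\end{equation}

(a) Here $b=1$, and \eqref{good} holds in at least $r-\sigma+1$ of the given bands. Define $\mb g_i\in\R^r$ by $g_{ik}=0$ and $g_{il}=a_{il}\partial_{lk}f_i$ for $l\neq k$. Then
$$L_i(\mb P_j)=U_{jk}\,\mb g_i^T\mb t_j/a_{ik}.$$
So $r-\sigma+1$ of the vectors $\mb g_i$ are orthogonal to the $\sigma$ independent vectors $\mb t_j$ with $U_{jk}\ne0$. They are therefore linearly dependent. On the other hand, any $r-1$ of the $\mb g_i$ are independent: with coordinate $k$ deleted, their determinant is a nonzero polynomial over $\mathbb K$ in the intensities. Hence $\sigma=1$. Since $\qW=\qW'\mb U$, this is the assertion.

(b) Choose $j$ with $U_{jk}\ne0$, and suppose that $T_{lj}\ne0$ for some $l\ne k$. Take the law for the pair $(k,l)$ and put $\mb X=\mb P_j/(T_{lj}U_{jk})$. The $r\times b$ matrix $\mb X(:,\mathcal B)$ has rank one and $X_{lk}=1$, so it is determined polynomially by $r+b-2$ of its entries. By Lemma~\ref{lem:detect}, $L_i(\mb X)$ vanishes in at most $r+b-2$ separating bands. By \eqref{good} and $\sigma\le br$, it is nonzero in at most $q+br-b$ of them. The total is $(b+1)r+q-2$, a contradiction. Thus $\mb t_j$ is a multiple of $\mb e_k$.
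\end{proof}

\begin{remark}
Consider the rule that returns any free source matrix with $r$ columns and the same real column space as $\qM$. It makes no reference to a law. If every source satisfies (a) or (b), this rule returns $\qW$ up to permutation and scaling, for almost all intensities and every $\mb H$ of rank $r$. The bands in which no law holds are unrestricted.
\end{remark}

The next result shows that one band fewer is not enough.

\begin{proposition}\label{prop:sharp}
For all $r\ge2$ and $q\ge0$, there are polarizations for which every source satisfies (a) with $r+q-1$ in place of $r+q$, and the following holds for a set of intensities of positive measure. The matrix $\qW$ is free, and there is an invertible $\mb T\ge0$ such that $\qW\mb T$ is free, satisfies the same hypothesis, and has no column parallel to $\breve{\mb w}_1$.
\end{proposition}
\begin{proof}
Split $m=2(r-1)+q$ bands into sets $\mathcal I,\mathcal I',\mathcal I''$ of sizes $r-1$, $r-1$, $q$. Fix distinct rationals $c_2,\dots,c_r\in(0,\frac12)$. Let $\mathcal V$ be the linear space defined by
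$$
\mathcal S_2(\mb w_{il})=c_l\,\mathcal S_0(\mb w_{il})\quad(l\ge2,\ \text{all }i),\qquad\mathcal S_3(\mb w_{i1})=0\quad(i\in\mathcal I).
$$
Define $\mathcal V'$ in the same way with $\mathcal I'$. These equations are laws. The law of source~1 extends to $\mathcal I''$ in the form $S_3=c_i'S_0$, with one parameter for each band. For almost every source matrix in $\mathcal V$ or $\mathcal V'$, each law separates its source from all others wherever it holds. Such a matrix satisfies the weakened hypothesis. Almost every one is also free, because the equations constrain only the polarizations.

Let $\qW\in\mathcal V$ have invertible blocks $\mathcal S_3(\qW)(\mathcal I,2{:}r)$ and $\mathcal S_3(\qW)(\mathcal I',2{:}r)$. There is exactly one $\mb x$ for which replacing $\breve{\mb w}_1$ by $\breve{\mb w}_1+\sum_{l\ge2}x_l\breve{\mb w}_l$ gives a matrix $\Psi(\qW)\in\mathcal V'$. The same recipe with $\mathcal I$ inverts $\Psi$. So $\Psi$ is a diffeomorphism between open sets, and it preserves null sets in both directions.

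We have $\mb x>0$ on a nonempty open set of source matrices in $\mathcal V$. To see this, start in the interior of the Stokes cone, prescribe a small $\mb x>0$, and set $\mathcal S_3(\mb w_{i1})=-\sum_{l\geq2}x_l\mathcal S_3(\mb w_{il})$ on $\mathcal I'$. On this open set $\Psi(\qW)=\qW\mb T$ with $\mb T\ge0$, and almost every point has the required properties. Fubini's theorem completes the proof.
\end{proof}

\section{Algorithms}

Freeness cannot be tested numerically. This section replaces it by linear algebra, at the price of more bands.

Choose a degree $D\ge1$ and vectors $\mb u_i\in\R^d$ with $\|\mb u_i\|\le1$. They list the functions of the wavelength that may occur in the coefficients of a law. One takes $\mb u_i=1$ for laws that are the same in all bands. For $\mb Y\in\R^{4\times r}$ and $\mb X\in\R^{r\times r}$, put
$$
\Phi_i(\mb Y)=\mb u_i\otimes\vect(\mb Y)^{\otimes D},\qquad
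J_i(\mb Y,\mb X)=\frac{d}{d\tau}\Phi_i\big(\mb Y(\mb I+\tau\mb X)\big)\Big|_{\tau=0}.
$$
The map $J_i$ is linear in $\mb X$. Both maps take values in a Euclidean space of partially symmetric tensors, of dimension
$$N=d\binom{4r+D-1}{D}.$$
A law has \emph{type $(D,\mb u)$} if it holds in all bands and $f_i=\langle\mb f,\Phi_i(\cdot)\rangle$ for a single tensor $\mb f$. A law of lower degree can be multiplied by a power of an intensity without changing any $\partial_{lk}f_i$, so $D$ need only be an upper bound.

The algorithms start from $r$ independent mixtures $\qY=\qW\mb B$. On exact data of rank $r$, QSPA selects $r$ independent columns in $O(mnr)$ operations, whether or not they are pure. With $\Gamma=\mb I_d\otimes(\mb B^T\otimes\mb I_4)^{\otimes D}$, we have
\begin{equation}\label{equiv}
\Phi_i(\mb V\mb B)=\Gamma\,\Phi_i(\mb V),\qquad J_i(\mb V\mb B,\mb X)=\Gamma\,J_i(\mb V,\mb B\mb X\mb B^{-1}).
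\end{equation}

\subsection{Exact data}

\begin{algorithm}[H]
\caption{Unmixing with unknown polarization laws}\label{alg:exact}
\begin{algorithmic}[1]
\REQUIRE $\qM$ of rank $r$, degree $D$, vectors $\mb u_i$.
\ENSURE A list of source spectra.
\STATE Let $\qY$ consist of $r$ independent columns of $\qM$.
\STATE Put $\mb v_i=\Phi_i(\mb Y_i)$ and $\mathcal L=\operatorname{span}\{\mb v_1,\dots,\mb v_m\}$. Call band $i$ \emph{redundant} if $\mb v_i\in\operatorname{span}\{\mb v_j:j\ne i\}$.
\STATE Compute the linear space $\mathcal X=\{\mb X:J_i(\mb Y_i,\mb X)\in\mathcal L\text{ for all redundant }i\}$.
\STATE Compute the real eigenvectors of a standard Gaussian element of $\mathcal X$.
\STATE For each of them, $\mb x$, that is an eigenvector of every matrix in a basis of $\mathcal X$, return $\qY\mb x$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:exact}
Let $m\ge r$ and fix any polarizations. For almost all intensities and every $\mb H$ of rank $r$, the following hold with probability one.
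\begin{enumerate}
\item[(a)] Every output of Algorithm~\ref{alg:exact} is a nonzero multiple of a source.
\item[(b)] Source $k$ is returned if, for each $l\ne k$, some law of type $(D,\mb u)$ that involves $b$ sources separates $k$ from $l$ in $N+b(r-1)$ bands.
\end{enumerate}
The algorithm uses $O(mnr)+\operatorname{poly}(m,N)$ arithmetic operations and one $r\times r$ eigendecomposition.
\end{theorem}
\begin{proof}
For almost all intensities $\qW$ has rank $r$. By \eqref{equiv}, the matrix $\mb B$ does not affect which bands are redundant, and it only conjugates $\mathcal X$. So we may take $\mb B=\mb I$.

(a) Fix all bands except $i$. The set of $\mb z\in\R^r$ with $\Phi_i(\mb S_i\diag(\mb z))\in\operatorname{span}\{\mb v_j:j\ne i\}$ is algebraic. It is therefore null or all of $\R^r$. By Fubini's theorem, for almost all intensities it is all of $\R^r$ whenever $i$ is redundant. Differentiating in $z_k$ gives $J_i(\mb W_i,\mb E_{kk})\in\mathcal L$. Thus $\mathcal X$ contains all diagonal matrices.

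In particular, the discriminant of the characteristic polynomial is not identically zero on $\mathcal X$. The Gaussian element has simple eigenvalues almost surely, so the algorithm finds exactly the common eigenvectors of $\mathcal X$. A common eigenvector of all diagonal matrices is a multiple of some $\mb e_k$.

(b) Take the intensities algebraically independent over the field generated by the polarizations and the coefficients of the laws. Suppose that $\mb X\in\mathcal X$ has $X_{lk}=1$ for some $l\ne k$, and let $\mb f$ be the law for this pair. Since $\mb f\perp\mathcal L$, formula \eqref{deriv} gives $L_i(\mb X)=0$ in all redundant bands. The vectors $\mb v_i$ of the other bands are linearly independent, so there are at most $N$ of them. Hence $L_i(\mb X)=0$ in at least $b(r-1)$ separating bands. This contradicts Lemma~\ref{lem:detect} with $h=b(r-1)-1$. So $\mb e_k$ is a common eigenvector of $\mathcal X$.

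After line 1, all steps other than the eigendecomposition are linear algebra in dimensions polynomial in $m$ and $N$.
\end{proof}

When all sources have been found, their signs are fixed by positivity of the intensities, and $\mb H$ follows by least squares.

\subsection{Noisy data}

With noise, we down-weight a band that the others explain poorly instead of discarding it.

\begin{algorithm}[H]
\caption{Regularized unmixing}\label{alg:noise}
\begin{algorithmic}[1]
\REQUIRE $r$ noisy mixtures $\qY$, degree $D$, vectors $\mb u_i$, error level $\epsilon>0$.
\ENSURE Estimates of the $r$ sources.
\STATE Put $\mb y_i=\Phi_i(\mb Y_i)$ and $\mb R_i=\epsilon^2\mb I+\sum_{j\ne i}\mb y_j\mb y_j^T$.
\STATE Form the quadratic form $\displaystyle Q(\mb X)=\sum_{i=1}^m\frac{J_i(\mb Y_i,\mb X)^T\mb R_i^{-1}J_i(\mb Y_i,\mb X)}{1+\mb y_i^T\mb R_i^{-1}\mb y_i}$ on $\R^{r\times r}$.
\STATE Let $\mathcal X$ be spanned by orthonormal eigenvectors for the $r$ smallest eigenvalues of $Q$.
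\STATE Return $\qY\mb x$ for the eigenvectors $\mb x$ of a standard Gaussian element of $\mathcal X$.
\end{algorithmic}
\end{algorithm}

Fix the polarizations and numbers $\alpha,\gamma,\delta\in(0,1]$ and $\rho,\kappa\ge1$. We make three assumptions.
\begin{enumerate}
\item[(A1)] The intensities are random in $[\alpha,1]$. Each has a conditional density at most $\rho$, given all the others.
\item[(A2)] For each $l\ne k$ there is a tensor $\mb f$ with $\|\mb f\|\le1$ such that the polynomials $f_i=\langle\mb f,\Phi_i(\cdot)\rangle$ are homogeneous in each column, with degrees independent of $i$. They satisfy $|f_i(\mb S_i)|\le\epsilon$ in all bands, and $|\partial_{lk}f_i|\ge\gamma$ on a set $\mathcal I_{lk}$ of at least $2N+2r^2$ bands.
\item[(A3)] $\mb Y_i=\mb W_i\mb B+\Delta_i$, where $\|\mb B\|_2\le1$, $\|\mb B^{-1}\|_2\le\kappa$ and $\|\Delta_i\|_F\le\epsilon$. The matrices $\mb B$ and $\Delta_i$ may depend on $\qW$.
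\end{enumerate}
For example, (A1) allows all sources to share one spectrum, up to independent uniform fluctuations of width $1/\rho$.

The next two lemmas will show that $Q$ is moderate on rescalings of the true sources and large on all other directions.

\begin{lemma}\label{lem:logder}
Let $\psi:\R\to\R^N$ be a polynomial map of degree at most $D$. For $t>0$, the set where $\|\psi'\|>t\|\psi\|$ has measure at most $11D^3/t$.
\end{lemma}
\begin{proof}
Assume $\psi\ne0$ and put $h=eD^2/t$. The polynomial $\|\psi\|^2$ has at most $2D$ complex roots. Outside a set of measure $4Dh\le11D^3/t$, a real point $x$ is at distance at least $h$ from all of them. For real $y$ with $|y-x|\le h/D$, factoring gives
$$\|\psi(y)\|^2\le(1+1/D)^{2D}\|\psi(x)\|^2\le e^2\|\psi(x)\|^2.$$
Apply Bernstein's inequality at the midpoint of this interval to $\mb z^T\psi$, for each unit vector $\mb z$. It gives $\|\psi'(x)\|\le(eD^2/h)\|\psi(x)\|=t\|\psi(x)\|$.
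\end{proof}

\begin{lemma}\label{lem:anti}
Assume (A1) and (A2). Put $\beta=\delta/(9m^2r^2)$ and $\theta=\gamma\beta^3/(256\rho^3)$. With probability at least $1-\delta/3$, the following holds for all $l\ne k$, with $L_i$ formed from the tensor of that pair. For every $\mb X$ with $X_{lk}=1$, fewer than $2r^2$ bands of $\mathcal I_{lk}$ satisfy $|L_i(\mb X)|\le\theta$.
\end{lemma}
\begin{proof}
Fix the pair, a matrix $\mb X$ with $X_{lk}=1$, and $i\in\mathcal I_{lk}$. Condition on the other bands. As a function of $x=a_{il}$ we have $L_i(\mb X)=Ax+A_0+A_1/x$. Here $A=\partial_{lk}f_i/a_{ik}+A_2$, and $A_2$ does not depend on $a_{ik}$ or $a_{il}$.

If $|A|\le\gamma\beta/(4\rho)$, then $1/a_{ik}$ lies in an interval of length at most $\beta/(2\rho)$ determined by the other intensities. So does $a_{ik}$, because $a_{ik}\le1$. This has probability at most $\beta/2$. Otherwise, $|L_i(\mb X)|\le\theta$ and $x\le 1$ imply
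$$|x^2+(A_0/A)x+A_1/A|\le\big(\beta/(8\rho)\big)^2.$$
Then $x$ is within $\beta/(8\rho)$ of one of two complex roots, which again has probability at most $\beta/2$. Hence
\begin{equation}\label{small}
\Pr\big(|L_i(\mb X)|\le\theta\ \big|\ \text{the other bands}\big)\le\beta.
\end{equation}

To make this uniform in $\mb X$ we use sample compression \cite{LW}. Suppose that, for some $2r^2$ bands of $\mathcal I_{lk}$, the polyhedron $\{\mb X:X_{lk}=1,\ |L_i(\mb X)|\le\theta\text{ in these bands}\}$ is nonempty. A minimal face of it is an affine space, defined by $X_{lk}=1$ and at most $r^2$ equations $L_i(\mb X)=\pm\theta$. The point $\mb X^*$ of least norm in this face depends only on those bands and signs. At least $r^2$ further bands satisfy $|L_i(\mb X^*)|\le\theta$.

There are at most $(3m)^{r^2}$ choices of signed bands and $m^{r^2}$ choices of $r^2$ further bands. For each choice, repeated use of \eqref{small} bounds the probability by $\beta^{r^2}$. The total is at most $(3m^2\beta)^{r^2}\le\delta/(3r^2)$. Summing over the pairs proves the lemma.
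\end{proof}

\begin{theorem}\label{thm:noise}
There is an absolute constant $C$ with the following property. Assume (A1)--(A3), put
$$\Lambda=\frac{m\rho}{\gamma\delta}\Big(\frac{2r\kappa}{\alpha}\Big)^{D},$$
and suppose $\Lambda^C\epsilon\le1$. Then, with probability at least $1-\delta$, Algorithm~\ref{alg:noise} finds $r$ real eigenvectors, and after permutation and scaling its outputs $\mb w^{\rm est}_{ik}$ satisfy
$$\max_{i,k}\|\mb w^{\rm est}_{ik}-\mb w_{ik}\|\le\Lambda^C\epsilon.$$
\end{theorem}
\begin{proof}
Write $x\lesssim y$ if $x\le\Lambda^cy$ for an absolute constant $c$. We use the same notation for the semidefinite order. Note that $\Lambda\ge\max(4,D)$.

\emph{Step 1: change of coordinates.} Put $\hat{\mb W}_i=\mb Y_i\mb B^{-1}$, $\mb v_i=\Phi_i(\mb W_i)$, $\hat{\mb v}_i=\Phi_i(\hat{\mb W}_i)$, and
$$
\Sigma_i=\epsilon^2\mb I+\sum_{j\ne i}\mb v_j\mb v_j^T,\qquad
\hat\Sigma_i=\epsilon^2\Gamma^{-1}\Gamma^{-T}+\sum_{j\ne i}\hat{\mb v}_j\hat{\mb v}_j^T.
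$$
Write $\mb Z=\mb B\mb X\mb B^{-1}$, so that $\|\mb X\|_F/\kappa\le\|\mb Z\|_F\le\kappa\|\mb X\|_F$. By \eqref{equiv},
$$
Q(\mb X)=\sum_i\frac{\|\hat\Sigma_i^{-1/2}J_i(\hat{\mb W}_i,\mb Z)\|^2}{1+\ell_i},\qquad\ell_i=\|\hat\Sigma_i^{-1/2}\hat{\mb v}_i\|^2.
$$
We have $\|\hat{\mb W}_i-\mb W_i\|_F\le\kappa\epsilon\le1$, and both matrices have norm at most $2r$. Expanding the tensor powers gives
\begin{equation}\label{pert}
\|\hat{\mb v}_i-\mb v_i\|\lesssim\epsilon,\qquad\|J_i(\hat{\mb W}_i,\mb Z)-J_i(\mb W_i,\mb Z)\|\lesssim\epsilon\|\mb Z\|_F.
\end{equation}
Also $\mb I\preceq\Gamma^{-1}\Gamma^{-T}\preceq\kappa^{2D}\mb I$. It follows that
\begin{equation}\label{comp}
\epsilon^2\mb I\preceq\Sigma_i\lesssim\hat\Sigma_i\lesssim\Sigma_i.
\end{equation}

\emph{Step 2: $Q$ is moderate on $\mathcal X$.} The matrix $\Sigma_i$ does not depend on $\mb a_i$. Condition on all intensities except $x=a_{ik}$, and put $\psi(x)=\Sigma_i^{-1/2}\mb v_i$. Then $\Sigma_i^{-1/2}J_i(\mb W_i,\mb E_{kk})=x\psi'(x)$. Apply Lemma~\ref{lem:logder} with $t=33D^3\rho mr/\delta$. With probability at least $1-\delta/3$, for all $i$ and $k$,
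$$\|\Sigma_i^{-1/2}J_i(\mb W_i,\mb E_{kk})\|\le t\,\|\Sigma_i^{-1/2}\mb v_i\|.$$
By \eqref{pert} and \eqref{comp}, this implies $\|\hat\Sigma_i^{-1/2}J_i(\hat{\mb W}_i,\mb E_{kk})\|^2\lesssim1+\ell_i$. Hence $Q(\mb B^{-1}\mb E_{kk}\mb B)\lesssim1$. Since $\sqrt Q$ is a seminorm, $Q(\mb X)\lesssim\|\mb X\|_F^2$ on the $r$-dimensional space where $\mb Z$ is diagonal. By the Courant--Fischer theorem, the same bound holds on $\mathcal X$.

\emph{Step 3: $\mb Z$ is nearly diagonal for $\mb X\in\mathcal X$.} The matrix $\hat\Sigma=\hat\Sigma_i+\hat{\mb v}_i\hat{\mb v}_i^T$ does not depend on $i$. The Sherman--Morrison formula gives
$$\sum_i\frac{\ell_i}{1+\ell_i}=\sum_i\hat{\mb v}_i^T\hat\Sigma^{-1}\hat{\mb v}_i\le N.$$
So $\ell_i>1$ in at most $2N$ bands.

Assume the event of Lemma~\ref{lem:anti}. Let $\mb X\in\mathcal X$ and $l\ne k$, and take the tensor $\mb f$ of this pair. Some band $i\in\mathcal I_{lk}$ has both $\ell_i\le1$ and $|L_i(\mb Z)|\ge\theta|Z_{lk}|$. Since $|\langle\mb f,\mb v_j\rangle|\le\epsilon$ for all $j$, \eqref{comp} gives $\mb f^T\hat\Sigma_i\mb f\lesssim\epsilon^2$. By the Cauchy--Schwarz inequality and Step~2,
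$$
\langle\mb f,J_i(\hat{\mb W}_i,\mb Z)\rangle^2\le2\,Q(\mb X)\,\mb f^T\hat\Sigma_i\mb f\lesssim\epsilon^2\|\mb X\|_F^2.
$$
By \eqref{pert}, the same bound holds with $\mb W_i$ in place of $\hat{\mb W}_i$. On the other hand, \eqref{deriv} gives
$$|\langle\mb f,J_i(\mb W_i,\mb Z)\rangle|\ge\alpha^D\theta|Z_{lk}|-D\epsilon\|\mb Z\|_F.$$
We conclude that
\begin{equation}\label{offdiag}
\max_{l\ne k}|Z_{lk}|\lesssim\epsilon\|\mb X\|_F\qquad(\mb X\in\mathcal X).
\end{equation}

\emph{Step 4: eigenvectors.} For $C$ large enough, \eqref{offdiag} shows that the map $\mb X\mapsto(Z_{11},\dots,Z_{rr})$ from $\mathcal X$ to $\R^r$ has least singular value at least $1/(2\kappa)$. For the Gaussian element, each difference $Z_{kk}-Z_{ll}$ with $l\neq k$ thus has standard deviation at least $1/(2\kappa)$. With probability at least $1-\delta/3$, all these differences have modulus at least $g=\delta/(6r^2\kappa)$, and $\|\mb X\|_F^2\le6r/\delta$. The off-diagonal entries of $\mb Z$ are then at most some $\omega\lesssim\epsilon$ in modulus, and $r\omega<g/4$ for $C$ large enough.

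The Gershgorin discs of $\mb Z$ are disjoint, so each contains one eigenvalue, which is real. Let $\mb z$ be an eigenvector for the $k$-th disc, with $\|\mb z\|_\infty=1$. For $l\neq k$, row $l$ of the eigenvalue equation gives $|z_l|\le2r\omega/g<1$. After a change of sign, $z_k=1$ and $\|\mb z-\mb e_k\|\lesssim\epsilon$. The corresponding output in band $i$ is $\mb Y_i\mb B^{-1}\mb z=\hat{\mb W}_i\mb z$, and $\|\hat{\mb W}_i\mb z-\mb w_{ik}\|\lesssim\epsilon$. The three failure probabilities add up to at most $\delta$.
\end{proof}

\begin{remark}
The columns of $\qY$ need not be single pixels. They may be averages over $r$ image regions whose mean activations are linearly independent. Averaging reduces independent pixel noise, and the extra mixing enters the bound only through $\kappa$.
\end{remark}

\section{Applications}

The first two applications hold for almost all intensities and every $\mb H$ of rank $r$.

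\subsection{Unknown degree of polarization}

Let source $k$ have an unknown degree of polarization $\phi_k$ in all bands, and let its direction vary arbitrarily. The law $\frac12(S_1^2+S_2^2+S_3^2-\phi_k^2S_0^2)$ has $q=1$, $D=2$, and
$$\partial_{lk}f_i=\mb p_{ik}^T(\mb p_{il}-\mb p_{ik}).$$
Suppose that these numbers are nonzero. If all $\phi_k$ are equal, the numbers are $-\frac12\|\mb p_{ik}-\mb p_{il}\|^2$, so this only asks for distinct states in each band. Then $r+1$ bands identify the sources in the sense of Theorem~\ref{thm:finite}, however weak the polarization is. Algorithm~\ref{alg:exact} finds them from $8r^2+3r-1$ bands.

\subsection{Smoothly varying polarization}

Suppose that, for each source, the ratio $S_1/S_0$ equals $P(\lambda_i)/R(\lambda_i)$ at the wavelengths $\lambda_i\in\mathbb F$. Here $P$ and $R$ are unknown polynomials of degree less than $d$, and $R(\lambda_i)\neq0$. The parameters $S_2$ and $S_3$ are unrestricted. The law $R(\lambda_i)S_1-P(\lambda_i)S_0$ has $D=1$ and, after normalization, $q=2d-1$. It separates two sources wherever their ratios differ.

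If the ratios are distinct in every band, then $r+2d-1$ bands identify the sources, and Algorithm~\ref{alg:exact} finds them from $4rd+r-1$ bands. The constant states simulated in \cite{PN} correspond to $d=1$. At the size of their six-source test, $m=162$ and $r=6$, this count allows rational functions of degree five.

\subsection{Unknown depolarizing medium}

Suppose that fully polarized sources are seen through a medium or an uncalibrated instrument, so that
\begin{equation}\label{mueller}
\mb W_i=\mb G_i\mb V_i .
\end{equation}
The columns of $\mb V_i$ are nonzero and fully polarized. The Mueller matrices $\mb G_i$ are unknown and unrelated from band to band. They range over a nonempty open set of invertible $4\times4$ matrices that map nonzero Stokes vectors into the interior of $\mathbb H_S$. Thus no received source is fully polarized in any band.

\begin{corollary}\label{cor:ten}
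For almost all emitted polarization states and all $\mb G_i$, the following hold.
\begin{enumerate}
\item[(a)] If $r\ge10$ and $m\ge11r-1$, then for almost all emitted intensities $\qW$ is free, and every free source matrix $\qW\mb T$ with $\mb T$ invertible equals $\qW$ up to permutation and scaling.
\item[(b)] If $2\le r\le9$, then for every $m$ and all emitted intensities, $\qW\mb T$ has the form \eqref{mueller} for all $\mb T$ near $\mb I$.
\end{enumerate}
In case (b), the matrix $\qW\mb T$ is also free for almost all such $(\mb G_i,\mb V_i)_{i}$ and $\mb T$.
\end{corollary}
\begin{proof}
Let $\eta=\diag(1,-1,-1,-1)$. The quadratic forms that vanish on all fully polarized vectors are the multiples of $\mb v^T\eta\mb v$. So the matrices $\mb v\mb v^T$, with $\mb v$ fully polarized, span nine of the ten dimensions of the symmetric matrices. For almost all states, any nine or fewer of these matrices in one band are independent, and the states are distinct.

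(a) Choose ten sources that include $k$. Let $f(\mb W)$ be the $10\times10$ determinant whose columns are their matrices $\mb w_j\mb w_j^T$. We have $f(\mb G\mb V)=(\det\mb G)^5f(\mb V)$ and $f(\mb V_i)=0$. So $f$ is a law with $b=10$ and $q=0$.

Keep the other nine emitted vectors fixed. As a function of $\mb v_k$, the determinant is a nonzero quadratic form that vanishes on fully polarized vectors. It therefore equals $c\,\mb v_k^T\eta\mb v_k$ with $c\ne0$. Its derivative along $\mb v_l$ is $2c\,\mb v_k^T\eta\mb v_l$, which is nonzero for distinct states. Hence $f$ separates $k$ from every other source in every band. The received intensities are fixed positive multiples of the emitted ones, so Theorem~\ref{thm:finite}(b) applies.

(b) We show that $(\mb G,\mb V)\mapsto\mb G\mb V\in\R^{4\times r}$ is a submersion. Varying $\mb v_k$ on the cone moves column $k$ through the kernel of the functional $\mb w\mapsto\mb v_k^T\eta\mb G^{-1}\mb w$. A variation $\dot{\mb G}$ changes these $r$ functionals by $\langle\eta\mb G^{-1}\dot{\mb G},\mb v_k\mb v_k^T\rangle$. These values can be prescribed freely, because the matrices $\mb v_k\mb v_k^T$ are independent.

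So the model contains a neighborhood of $\qW$. Moreover, preimages of null sets under a submersion are null, and the source matrices that are not free form a null set. This gives the last assertion.
\end{proof}

\section{Conclusion}

For sources with generic intensities, polarization can replace pure pixels without any knowledge of the law it follows. We characterized when this happens for random bands, found the sharp number of bands for separating algebraic laws on one source, and gave a stable polynomial-time algorithm for separating laws of fixed degree.

The results are theoretical: we report no numerical experiments and have not optimized the exponent in Theorem~\ref{thm:noise}. For band-independent laws of fixed degree $D$, the exact algorithm uses on the order of $r^D$ bands, while $O(r)$ suffice for identifiability. It also needs the law to hold in every band. Whether an efficient algorithm can avoid these two requirements remains open.

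\end{document}
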